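# How much can adversarially-trained linear regression improve on Lasso and ridge regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, adversarial training acts as a regularizer, and its known error bounds resemble those of Lasso. Its objective is not a penalized least-squares criterion, so lower bounds for Lasso and ridge regression do not apply to it. We determine how much it can gain over these methods, for an arbitrary fixed design with $n$ samples, $p$ features and Gaussian noise. Errors are counted down to the parametric level $\sigma^2/n$. We find that: (A) $\ell_2$-adversarial training never improves on the best-tuned ridge regression by more than a constant factor. (B) For $p\ge 2n$, $\ell_\infty$-adversarial training improves on the best-tuned Lasso by at most a factor of order $\sqrt{\log n}\,\min\{\log p,\sqrt n\}$. (C) This factor is attained. It equals $(\log n)^{3/2}$ when $p$ is polynomial in $n$. For very wide designs, adversarial training can have error $\sigma^2/n$ while the whole Lasso path has error at least of order $\sigma^2\sqrt{(\log n)/n}$.

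## 1 Introduction

Adversarial training fits a model to the worst admissible perturbation of each input. For linear regression with data $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, attack norm $\|\cdot\|$ and radius $\delta>0$, it minimizes

$$R^{\rm adv}(\beta)=\frac1n\sum_{i=1}^n\max_{\|\Delta x_i\|\le\delta}\big(y_i-(x_i+\Delta x_i)^\top\beta\big)^2=\frac1n\sum_{i=1}^n\big(|y_i-x_i^\top\beta|+\delta\|\beta\|_*\big)^2, \tag{1}$$

where $\|\cdot\|_*$ is the dual norm [1, Proposition 1].

Ribeiro, Zachariah, Bach and Schön [1] compared this estimator with parameter-shrinking methods. In their experiments, $\ell_\infty$ attacks nearly reproduce the Lasso path, and $\ell_2$ attacks behave much like ridge regression. For $\ell_\infty$ attacks they proved a prediction bound of the same order as the standard bound for Lasso. They also stressed that (1) does not split into a loss and a penalty.

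This leaves open whether adversarial training can do much better than these bounds suggest on problems that are hard for Lasso. We settle the question for Gaussian noise and non-random radii. Our contributions are:

A. We prove a *lower bound for adversarial training on every design and every signal*, in terms of the risk of the best-tuned shrinkage method (Section 4).

B. We use it to *transfer lower bounds for Lasso to adversarial training*. In particular, no radius improves the $n^{-1/2}$ rate of [1] by more than logarithmic factors (Corollary 1).

C. We construct designs on which *$\ell_\infty$-adversarial training beats the whole Lasso path by the largest factor that the lower bound allows*, at every error level between $1/n$ and $1/\sqrt n$ (Section 5).

## 2 Related work

**Error bounds for adversarial training.** The rate $\sqrt{(\log p)/n}$ is proved in [1]. Xie and Huo [2] obtain a fast rate under a restricted eigenvalue condition. Stefansson, Vävinggren and Ribeiro [3] extend both rates to Wasserstein-robust regression. Javanmard, Soltanolkotabi and Hassani [4] give exact asymptotics for Gaussian designs. The exact equivalence with Lasso in [1] needs positive responses, centered columns and a solution of small norm. *We compare the actual errors of the two methods, with no condition on the design or the signal.*

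**Lower bounds for Lasso.** Dalalyan, Hebiri and Lederer [5] and Zhang, Wainwright and Jordan [6] give designs on which Lasso is slow for every tuning. Both concern the squared loss. Our example borrows from [5] the use of a row shared by all columns. It also uses the fact that an $\ell_1$ budget spread over many random columns fits noise cheaply, an effect known from minimum $\ell_1$-norm interpolation [7].

**Choice of loss.** For Gaussian designs and Gaussian noise, the squared loss is optimal among unpenalized convex M-estimators in proportional asymptotics [8]. *For fixed designs, we find that the loss implicit in (1) can win by an unbounded factor.*

**Proof techniques.** We control constrained least squares through local Gaussian widths, as in Chatterjee [9]. Lemma 2 is an exponential version of the Stein identity behind the degrees of freedom of Lasso [10, 11]. It is a case of the Gaussian change of variables studied by Ramer [12].

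## 3 Background

**Model.** The matrix $X\in\mathbb R^{n\times p}$ is fixed, and $y=X\beta^*+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I_n)$. We write $|\cdot|$ for the Euclidean norm and set
$$\mathrm{Err}(\beta)=\tfrac1n|X(\beta-\beta^*)|^2 .$$
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are positive and universal.

**Parameter-shrinking methods.** Let $\tilde\beta_B$ minimize $|y-X\beta|$ subject to $\|\beta\|_*\le B$. Define
$$\mathcal R^{\rm con}=\inf_{B\ge0}\mathbb E\,\mathrm{Err}(\tilde\beta_B).$$
For $\ell_\infty$ attacks this is Lasso in constrained form, and we write $\mathcal R^{\rm lasso}$. Similarly, $\mathcal R^{\rm ridge}$ is the infimum over $\lambda>0$ of the expected error of the minimizer of $|y-X\beta|^2+\lambda|\beta|^2$.

**Lasso path.** This is the set of all $\beta$ such that
$$X^\top(y-X\beta)\in\lambda\,\partial\|\beta\|_1\quad\text{for some }\lambda\ge0. \tag{2}$$
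It contains every solution of constrained, penalized and square-root Lasso.

**Conventions for the proofs.** By scaling, we take $\sigma=1$. Let $\mu^*=X\beta^*$, $s=\operatorname{sign}(\varepsilon)$ and $\kappa=\mathbb E|\varepsilon_1|=\sqrt{2/\pi}$. The signs $s_i$ are independent of the magnitudes $|\varepsilon_i|$. We use the following form of Knight's identity [13], which is checked coordinate by coordinate:
$$\|\varepsilon-v\|_1=\|\varepsilon\|_1-\langle s,v\rangle+\mathrm{Rem}(v),\qquad \mathrm{Rem}(v)=2\sum_i(s_iv_i-|\varepsilon_i|)_+ . \tag{3}$$

## 4 A lower bound for adversarial training on every design

The first theorem says that whenever adversarial training has small error, so does the corresponding shrinkage method.

> **Theorem 1.** Let $n\ge2$, and let $X$, $\beta^*$ and $\delta>0$ be non-random. Let $\gamma\ge\sigma^2/n$. Assume that, with probability at least $1/2$, some minimizer $\hat\beta$ of (1) satisfies $\mathrm{Err}(\hat\beta)\le\gamma$. Then:
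>
> (a) for every attack norm, $\mathcal R^{\rm con}\lesssim\sigma\sqrt{\gamma\log n}$;
>
> (b) for $\ell_\infty$ attacks, $\mathcal R^{\rm lasso}\lesssim\gamma\sqrt{\log n}\,\log(np)$;
>
> (c) for $\ell_2$ attacks, $\mathcal R^{\rm ridge}\lesssim\gamma$.

*Remark 1.* The radius may depend on $X$, $\beta^*$ and $\sigma$. By Markov's inequality, one can always take $\gamma=2\,\mathbb E\,\mathrm{Err}(\hat\beta)+\sigma^2/n$.

> **Corollary 1.** For large $n$, there are $X\in\mathbb R^{n\times n}$ with columns of norm at most $\sqrt n$, and a 2-sparse $\beta^*$ with $\|\beta^*\|_1\le\sigma$, with the following property. For each $\delta>0$, with probability greater than $1/2$, every solution of $\ell_\infty$-adversarial training has error at least $c\,\sigma^2n^{-1/2}(\log n)^{-3/2}$.

*Proof.* By [6, Theorem 1, (16b)], there are such $X$ and $\beta^*$ for which the expected minimum of $\mathrm{Err}$ over the Lasso path is $\gtrsim\sigma^2/\sqrt n$. Hence $\mathcal R^{\rm lasso}\gtrsim\sigma^2/\sqrt n$. Apply the contrapositive of Theorem 1(b). ∎

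### 4.1 Reduction to a modified noise

Put $r=\sqrt{n\gamma}\ge1$. The three risks in Theorem 1 are at most $1$, as one sees by taking $B=\|\beta^*\|_*$ or $\lambda\to0$. We may therefore assume $r\le10^{-3}\sqrt n$, and in particular $n\ge10^6$. Define
$$H(v)=\delta\min\{\|\beta\|_*:X(\beta-\beta^*)=v\},\qquad F(v)=\sum_i\big(|\varepsilon_i-v_i|+H(v)\big)^2,$$
with $H=+\infty$ outside the range of $X$.

If $\hat\beta$ minimizes (1), then $u=X(\hat\beta-\beta^*)$ minimizes $F$. Call a minimizer $u$ of $F$ *accurate* if $|u|\le r$. By assumption, one exists with probability at least $1/2$.

Let $t_0=\min\{H(v):|v|\le2r\}$, attained at $v_0$. Both are non-random. Set
$$\theta=\frac{t_0}{1+t_0},\qquad \xi=(1-\theta)\varepsilon+\theta s .$$
The next proposition says that an accurate minimizer nearly solves a constrained least-squares problem with noise $\xi$.

> **Proposition 1.** With probability at least $0.97$, we have $|\xi|\le2\sqrt n$, and every accurate minimizer $u$ satisfies
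> $$\langle\xi,v\rangle\le\langle\xi,u\rangle+Cr(r+|v|)\quad\text{for all } v \text{ with } H(v)\le H(u). \tag{4}$$

For $\ell_\infty$ attacks, we can also bound how much of this noise is fitted.

> **Proposition 2.** For $\ell_\infty$ attacks, with probability at least $0.95$, every accurate minimizer satisfies $\langle\xi,u\rangle\le Cr^2\log(np)$.

Both are proved in Appendix A. The reason for the second is that a fit with error $r$ can use only about $r^2\log(np)$ columns, whatever the design.

### 4.2 Relation to Lasso

*Proof of Theorem 1(a) and (b).* Let $A=2r\sqrt n$ in case (a), and $A=Cr^2\log(np)$ in case (b). On the events of the propositions, every accurate minimizer has $\langle\xi,u\rangle\le A$. Put
$$\tau=\sqrt{2\log(2n)},\qquad \rho=4\big(\sqrt{\tau A}+\tau r\big),$$
$$K=\{v:H(v)\le t_0\},\qquad K_\rho=\{v\in K:|v|\le\rho\}.$$
An accurate minimizer has $H(u)\ge t_0$, so (4) applies to every $v\in K$.

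*Rademacher width.* Let $v(s)$ maximize $\langle s,v\rangle$ over $K_\rho$, and let $W$ be the maximum. Since $v_0\in K_\rho$, we have $\mathbb EW\ge0$. Flipping $s_i$ lowers $W$ by at most $2|v_i(s)|$, so the Efron–Stein inequality gives $\operatorname{Var}W\le2\rho^2$.

Given $s$, the variable $\langle\xi,v(s)\rangle$ has mean $((1-\theta)\kappa+\theta)W$ and variance at most $\rho^2$. Its total variance is thus at most $3\rho^2$. By Chebyshev's inequality, with probability at least $0.99$,
$$\langle\xi,v(s)\rangle\ge\kappa\,\mathbb EW-20\rho .$$
Some outcome satisfies this inequality, lies in the events of the propositions, and has an accurate minimizer. Applying (4) there with $v=v(s)$ gives the non-random bound
$$\mathbb EW\lesssim A+r\rho .$$

*Gaussian width.* The function $\alpha\mapsto\mathbb E_s\max_{v\in K_\rho}\sum_i\alpha_is_iv_i$ is convex, and it equals $\mathbb EW$ at every vertex of $[-1,1]^n$. Let $U=\max_{v\in K_\rho}\langle\varepsilon,v-v_0\rangle\ge0$. Conditioning on the magnitudes of $\varepsilon$ gives
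$$\mathbb EU\le\mathbb E\|\varepsilon\|_\infty\,\mathbb EW\lesssim\tau(A+r\rho)\lesssim\rho^2 .$$
Since $U$ is $2\rho$-Lipschitz in $\varepsilon$, the Gaussian Poincaré inequality yields $\mathbb EU^2\lesssim\rho^4$.

*Least squares.* Take $B=t_0/\delta$. Then $\tilde v=X(\tilde\beta_B-\beta^*)$ is the projection of $\varepsilon$ onto $K$. With $d=\tilde v-v_0$, the projection inequality gives
$$|d|^2\le\langle\varepsilon,d\rangle+2r|d| .$$
If $|d|>\rho/2$, then $v_0+\rho d/(2|d|)\in K_\rho$, so $\langle\varepsilon,d\rangle\le2|d|U/\rho$. Hence $|d|\le\max\{\rho/2,\;2r+2U/\rho\}$, and
$$n\mathcal R^{\rm con}\le\mathbb E|\tilde v|^2\lesssim\rho^2\lesssim\tau A+\tau^2r^2 .$$
This proves (b). It also proves (a) when $\tau r\le\sqrt n$. Otherwise (a) follows from $\mathcal R^{\rm con}\le1$. ∎

### 4.3 Relation to ridge regression

*Proof of Theorem 1(c).* If $\mu^*=0$, then $\mathcal R^{\rm ridge}=0$, so assume $\mu^*\ne0$. Let $\Sigma=XX^\top$ and $S_\lambda=\Sigma(\Sigma+\lambda I)^{-1}$.

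As $\lambda$ runs over $(0,\infty)$, the squared bias $|(I-S_\lambda)\mu^*|^2$ increases from $0$, and the variance $\operatorname{tr}S_\lambda^2$ decreases to $0$. Choose $\lambda_0$ where they have a common value $V$. Then $n\mathcal R^{\rm ridge}\le2V$, so it suffices to show $V\lesssim r^2$.

Write $z=S_{\lambda_0}\xi$ and $d=(I-S_{\lambda_0})\mu^*$. Ridge regression with noise $\xi$ has error vector $v_\lambda=(\Sigma+\lambda I)^{-1}(\Sigma\xi-\lambda\mu^*)$. Comparing eigenvalues gives
$$|v_\lambda|\ge\min\Big\{1,\frac{\lambda_0}{\lambda}\Big\}\Big|z-\frac{\lambda}{\lambda_0}d\Big|\ge\min\{|z|,|d|\}-\frac{|\langle z,d\rangle|}{|d|}. \tag{5}$$
For the last step, project onto $d^\perp$ if $\lambda\le\lambda_0$, and onto $d$ otherwise. By continuity, (5) also holds for $\lambda\in\{0,\infty\}$.

The $\xi_i$ are i.i.d. and symmetric, with $1/2\le\mathbb E\xi_i^2\le1$ and $\mathbb E\xi_i^4\le3$. Therefore
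$$\mathbb E|z|^2\ge V/2,\qquad \operatorname{Var}|z|^2\le3\operatorname{tr}S_{\lambda_0}^4\le3V,\qquad \mathbb E\langle z,d\rangle^2\le|d|^2 .$$
By Chebyshev's inequality and (5), with probability at least $0.98$ we have $|v_\lambda|\ge c\sqrt V-C$ for all $\lambda\in[0,\infty]$.

Take an outcome where this holds, Proposition 1 applies, and an accurate minimizer $u$ exists. By Lagrange duality, the projection of $\xi$ onto the ellipsoid $\{H\le H(u)\}$ is $v_\lambda$ for some $\lambda\in[0,\infty]$. From $|\xi-v_\lambda|\le|\xi-u|$ and (4),
$$|v_\lambda|^2\le|u|^2+2\langle\xi,v_\lambda-u\rangle\lesssim r(r+|v_\lambda|).$$
Thus $|v_\lambda|\lesssim r$, and $V\lesssim r^2$. ∎

## 5 A design on which adversarial training beats Lasso

Parts (a) and (b) of Theorem 1 are optimal, logarithms included.

> **Theorem 2.** Let $n$ be larger than a universal constant, let $p\ge2n$, and let $\sigma^2/n\le\gamma\le\sigma^2/\sqrt n$. There are $X\in\mathbb R^{n\times p}$, a 1-sparse $\beta^*$ and $\delta>0$ such that, with probability at least $0.9$:
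>
> (a) every solution of $\ell_\infty$-adversarial training has $\mathrm{Err}(\hat\beta)\lesssim\gamma$;
>
> (b) every $\beta$ on the Lasso path has $\mathrm{Err}(\beta)\gtrsim\sqrt{\log n}\,\min\{\gamma\log p,\;\sigma\sqrt\gamma\}$.

*Remark 2 (The largest possible gain).* For $p\ge2n$, the two theorems show that the supremum of $\mathcal R^{\rm lasso}/\gamma$, over all instances satisfying the hypothesis of Theorem 1, has order
$$\sqrt{\log n}\;\min\{\log p,\sqrt n\}.$$
By Theorem 1(a), no attack norm gains more than $C\sqrt{n\log n}$ over its own shrinkage method.

### 5.1 Construction

Again let $r=\sqrt{n\gamma}$, so that $1\le r\le n^{1/4}$. Put
$$m=\lfloor n/2\rfloor,\qquad q=\min\{p-n,\lfloor e^{\sqrt n/r}\rfloor\},\qquad L=\log q .$$
Then $\log n\le L\le\sqrt n/r$. Define $T$ by $q\,\mathbb P(N(0,1)>T)=r^2L$. Since $1\le r^2L\le q^{3/4}$, we have $T\asymp\sqrt L$. In this section and Appendix B, set
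$$R=r^2\sqrt L,\qquad a=RT,\qquad \tau=\sqrt{\log n},\qquad b=\sqrt{a\tau},\qquad M=n^3,\qquad \delta=n .$$
Then
$$a\asymp r^2L\asymp\min\{r^2\log p,\;r\sqrt n\}\le n^{3/4}. \tag{6}$$
As $n\to\infty$, we have $a/r^2\to\infty$, $b\to\infty$ and $b/a\to0$, uniformly in $p$ and $r$. We assume $b\le a/4$.

Split the rows $3,\dots,n$ into a set $I$ of size $m$ and its complement $J$. Let $Z=(R/\sqrt m)\,G$, where $G\in\mathbb R^{I\times q}$ has independent standard Gaussian entries. The columns of $X$ are $Me_1+z_j$, where $z_j$ is of one of three kinds:

- one *signal* column, with $z_j=0$;
- $q$ *flat* columns, with $z_j$ a column of $Z$, supported on $I$;
- $2|J|$ *spiky* columns, with $z_j=be_2\pm(a/4)e_i$ for $i\in J$.

There are at most $p$ of these. We pad with zero columns, which affect no fitted value and are ignored below. The vector $\beta^*$ is the indicator of the signal column, so $\mu^*=Me_1$.

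**Intuitive explanation.** The first row forces the coefficients to sum to about one, so each method has a unit budget to distribute among the columns. Flat columns can gain about $a$ by fitting noise, at the cost of a squared error of only $r^2$. Under the squared loss, spiky columns gain about $a\tau$, because they reach the largest noise values. Lasso therefore chooses them, and pays $b^2=a\tau$ in the second row. Adversarial training behaves here like least absolute deviations. For that loss the spiky columns gain at most $a/2$, so it chooses the flat ones.

For $w\in\mathbb R^q$, define the concave function $\Gamma(w)=\|\varepsilon_I\|_1-\|\varepsilon_I-Zw\|_1$.

> **Lemma 1.** With probability at least $0.9$ over $(G,\varepsilon)$, all of the following hold.
>
> (i) $|\varepsilon|\le2\sqrt n$, $\;|\varepsilon_1|,|\varepsilon_2|\le3$, and $\|Z^\top\varepsilon_I\|_\infty\le Ca$. At least $n^{4/5}$ indices $i\in J$ have $|\varepsilon_i|\ge\tau/2$.
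>
> (ii) $|Zw|\le C(R|w|+r)$ whenever $\|w\|_1\le2$.
>
> (iii) $\Gamma(w)\le a\|w\|_1-rR|w|+Cr^2$ whenever $\|w\|_1\le2$.
>
> (iv) Some probability vector $w^\circ$ has $|Zw^\circ|\le Cr$ and $\Gamma(xw^\circ)\ge xa-Cr^2$ for all $x\in[0,3]$.

The proof is in Appendix B. By Fubini's theorem, we can fix $G$ so that (i)–(iv) hold with probability at least $0.9$ over $\varepsilon$. The remaining arguments are deterministic on this event.

### 5.2 Error of Lasso

*Proof of Theorem 2(b).* Let $\beta$ satisfy (2). Put $u=X(\beta-\beta^*)$ and $\zeta=\varepsilon-u$. Suppose, for a contradiction, that $|u|\le b/30$. With $\lambda_\pm=\lambda\mp M\zeta_1$, condition (2) reads
$$-\lambda_-\le\langle z_j,\zeta\rangle\le\lambda_+ .$$
There is equality on the right if $\beta_j>0$, and on the left if $\beta_j<0$.

Since $|u|^2<n^{4/5}$, some $i\in J$ has $|\varepsilon_i|\ge\tau/2$ and $|u_i|\le1$. For this index, $|\zeta_i|\ge\tau/3$. Moreover, $b|\zeta_2|\le b(3+b/30)\le a\tau/24$. The two spiky columns at $i$ therefore give
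$$\lambda_+,\lambda_-\ \ge\ \frac{a\tau}{12}-\frac{a\tau}{24}=\frac{a\tau}{24}.$$

It follows that the signal coefficient is zero. The vector $w$ of flat coefficients satisfies
$$\frac{a\tau}{24}\|w\|_1\le\langle Zw,\varepsilon_I-Zw\rangle\le Ca\|w\|_1 ,$$
so $w=0$ for large $n$.

Only spiky columns remain. If their coefficients sum to $\nu$, then $u_1=M(\nu-1)$ and $u_2=b\nu$. The first identity forces $\nu\ge1/2$, and the second then gives $|u|\ge b/2$. This is a contradiction. Hence $\mathrm{Err}(\beta)\ge a\tau/(900n)$, and (6) concludes the proof. ∎

### 5.3 Error of adversarial training

*Proof of Theorem 2(a).* Let $\hat\beta$ be a minimizer. Put $N=\|\hat\beta\|_1$, $\zeta=y-X\hat\beta$ and $\nu_*=y_1/M$, so that $|\nu_*-1|\le1/n$.

*The first row is interpolated.* Comparison with $\nu_*\beta^*$ gives $R^{\rm adv}(\hat\beta)\le(2+\delta\nu_*)^2$. Hence
$$N\le\nu_*+2/n,\qquad \sum_i(|\zeta_i|+\delta N)\le2n\delta .$$
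Also, $|\zeta_1|+\delta N\ge(\delta/M)(|\zeta_1|+MN)\ge\delta\nu_*$.

Suppose $\zeta_1\ne0$, and move the signal coefficient in the direction $\operatorname{sign}\zeta_1$. The directional derivative of $nR^{\rm adv}$ is at most $-2M\delta\nu_*+4n\delta^2<0$, which is impossible. So $\zeta_1=0$, and the coefficients of $\hat\beta$ sum to $\nu_*$.

*A comparison inequality.* Let $\hat w$ be the flat part of $\hat\beta$. Let $\omega$ and $\nu$ be the $\ell_1$-norm and the sum of its spiky part. Then
$$0\le\omega-\nu\le N-\nu_*\le2/n .$$
The fitted values on the rows $\{2\}\cup J$ have $\ell_1$-norm at most $(b+a/4)\,\omega\le a\omega/2$.

Consider any $\beta'$ with no spiky part, with sum $\nu_*$, with $\|\beta'\|_1\le N$, and whose flat part $w'$ has $|Zw'|\lesssim r$. Its residual $\zeta'$ satisfies $\zeta'_1=0$ and $|\zeta'|^2\lesssim n$. Optimality of $\hat\beta$ gives
$$|\zeta|^2+2\delta N\|\zeta\|_1\le|\zeta'|^2+2\delta N\|\zeta'\|_1 .$$
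Since $\delta N\ge n/2$, we get $\|\zeta\|_1\le\|\zeta'\|_1+C$. Therefore
$$\Gamma(w')\le\Gamma(\hat w)+a\omega/2+C. \tag{7}$$

*The flat part.* Apply (7) with $w'=\nu_*w^\circ$ and zero signal coefficient. By (iii) and (iv),
$$a\nu_*\le a(N-\omega)-rR|\hat w|+a\omega/2+Cr^2 .$$
Since $a(N-\nu_*)\lesssim1$, this gives $R|\hat w|\lesssim r$. By (ii), $|Z\hat w|\lesssim r$.

*The spiky part.* We claim that $a\omega\lesssim1$. If $\nu\le0$, then $\omega\le2/n$ and the claim holds.

Otherwise, let $\eta=\nu/(3-\nu_*+\nu)\le\min\{1,\nu\}$. Form $\beta'$ by deleting the spiky part of $\hat\beta$, multiplying the rest by $1-\eta$, and adding $3\eta w^\circ$ to the flat part. Its coefficients sum to $\nu_*$, and
$$\|\beta'\|_1\le\nu_*+(1-\eta)(N-\omega-\nu_*+\nu)\le N .$$
So (7) applies. By concavity of $\Gamma$, together with (iii) and (iv),
$$\Gamma(w')-\Gamma(\hat w)\ge\eta\big(3a-a(N-\omega)-Cr^2\big)\ge\nu(a-C'r^2)\ge\tfrac34a\nu .$$
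The middle step uses $N-\omega\le\nu_*-\nu+2/n$. Combining this with (7) and $\omega\le\nu+2/n$ proves the claim.

Adding the contributions of all rows,
$$n\,\mathrm{Err}(\hat\beta)\le\varepsilon_1^2+|Z\hat w|^2+(a\omega/2)^2\lesssim r^2 .\qquad∎$$

## 6 Conclusion

Under Gaussian noise, every prediction guarantee for adversarial training at or above the level $\sigma^2/n$ implies one for the corresponding shrinkage method. The loss is a constant for ridge regression. For Lasso it is of order $\sqrt{\log n}\,\min\{\log p,\sqrt n\}$, and this cannot be reduced. A polynomial improvement over Lasso therefore requires $\log p$ to be polynomial in $n$, and in that regime it does occur.

The results concern in-sample error and radii that do not depend on $y$. They do not cover cross-validated radii, and they do not bound how much worse than Lasso adversarial training can be. The extremal designs have nearly collinear columns and a strong signal, so they do not conflict with the close agreement seen on real data in [1].

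# Appendix

## A A lower bound for adversarial training on every design

We use the notation of Section 4.1. Let $\mathcal G$ be the event that $|\varepsilon|\le2\sqrt n$ and $\big|\|\varepsilon\|_1-\kappa n\big|\le10\sqrt n$. By Chebyshev's inequality, $\mathbb P(\mathcal G)\ge0.98$. On $\mathcal G$ we have $|\xi|\le2\sqrt n$, and every accurate minimizer satisfies
$$|\varepsilon-u|\le3\sqrt n,\qquad n/2\le\|\varepsilon-u\|_1\le n .$$

### A.1 Proof of Proposition 1

*Step 1: $H(u)$ is close to $t_0$.* On $\mathcal G$, let $u$ be accurate. Put
$$\Delta=H(u)-t_0\ge0,\qquad g_i=|\varepsilon_i-u_i|+t_0,\qquad d_i=|(v_0-u)_i| .$$
Then $|g+\Delta\mathbf 1|^2=F(u)\le F(v_0)\le|g+d|^2$. Since $|d|\le3r\le\sqrt n$,
$$\Delta\le\frac{2|g||d|+|d|^2}{2\|g\|_1}\le\frac{6r\sqrt n\,(3+t_0)+3r\sqrt n}{n(1+2t_0)}\le\frac{21r}{\sqrt n}.$$
So $u$ belongs to the non-random compact convex set
$$D=\{v:\ |v|\le2r,\ \ H(v)\le t_0+21r/\sqrt n\}.$$

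*Step 2: expansion of $F$ on $D$.* We have the identity
$$F(v)=|\varepsilon-v|^2+2t_0\|\varepsilon-v\|_1+2\kappa n(H(v)-t_0)+nH(v)^2+2(H(v)-t_0)\big(\|\varepsilon-v\|_1-\kappa n\big).$$
On $\mathcal G$ and for $v\in D$, the last term has absolute value at most $2\cdot(21r/\sqrt n)\cdot12r\sqrt n=504r^2$.

Let $f=(\kappa nH+nH^2/2)/(1+t_0)$. It is convex, and it is an increasing function of $H$. Let $\Psi(v)=\langle\xi,v\rangle-f(v)$. By (3), uniformly on $D$,
$$\frac{F(v)}{2(1+t_0)}=c(\varepsilon)-\Psi(v)+\frac{1-\theta}{2}|v|^2+\theta\,\mathrm{Rem}(v)+O(r^2), \tag{S.1}$$
where $c(\varepsilon)$ does not depend on $v$.

*Step 3: a competitor with small remainder.* Let $\bar v$ be the maximizer of $\Psi(v)-|v|^2/2$ over $D$. It is the gradient of a convex function of $\xi$. Hence $s_i\bar v_i$ is a nondecreasing function $\phi$ of $x=|\varepsilon_i|$ when the signs and the other magnitudes are fixed.

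For $x\ge1$ we have $(\phi(x)-x)_+\le\phi(x)^2$. For $x<1$ we have $(\phi(x)-x)_+\le(\phi(1)-x)_+$. The density of $x$ is at most $1$, so
$$\mathbb E(\phi(x)-x)_+\le\mathbb E\phi(x)^2+\tfrac12\phi(1)_+^2\le\Big(1+\frac1{2\,\mathbb P(x\ge1)}\Big)\mathbb E\phi(x)^2\le3\,\mathbb E\phi(x)^2 .$$
Summing over $i$ gives $\mathbb E\,\mathrm{Rem}(\bar v)\le24r^2$. Thus $\mathrm{Rem}(\bar v)\le2400r^2$ with probability at least $0.99$.

*Step 4: conclusion.* On this event and $\mathcal G$, the inequality $F(u)\le F(\bar v)$ and (S.1) give
$$\Psi(u)\ge\Psi(\bar v)-Cr^2\ge\max_D\Psi-C'r^2 .$$
Let $H(v)\le H(u)$ and $\eta=r/(r+|v|)$. Then $(1-\eta)u+\eta v\in D$, so concavity of $\Psi$ gives $\eta(\Psi(v)-\Psi(u))\le C'r^2$. Since $f(v)\le f(u)$, this proves (4). ∎

### A.2 An exponential Stein inequality

Now let $\|\cdot\|_*=\|\cdot\|_1$, and let $P$ be the convex hull of the columns of $X$ and their negatives. The range of $X$ is partitioned into $\{0\}$ and the relatively open cones over the proper faces of $P$. If $\mathcal C$ is one of these cones, then $H$ is affine on $\mathcal C-\mu^*$, and the span of $\mathcal C$ is generated by $\dim\mathcal C$ columns.

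> **Lemma 2.** Fix $t\ge0$ and $\ell>0$. Let $u=u_{t,\ell}(\varepsilon)$ be the minimizer of
> $$\tfrac12|\varepsilon-v|^2+t\|\varepsilon-v\|_1+\ell H(v),$$
> and let $k$ be the dimension of the cone containing $\mu^*+u$. Then
> $$\mathbb E\big[2^k\exp\big(-\langle\varepsilon,u\rangle-|u|^2/2\big)\big]\le1 .$$

*Proof.* By strong convexity, $u$ is unique and continuous in $\varepsilon$. Let $\zeta=\varepsilon-u$ and $Q(\zeta)=|\zeta|^2/2+t\|\zeta\|_1$. Optimality provides $w\in\partial Q(\zeta)\cap\ell\,\partial H(u)$. For two noise vectors $\varepsilon,\varepsilon'$, monotonicity of subdifferentials gives
$$\langle w-w',u-u'\rangle\ge0,\qquad\langle w-w',\zeta-\zeta'\rangle\ge|\zeta-\zeta'|^2. \tag{S.2}$$

The map $\Phi(\varepsilon)=\varepsilon+u=\zeta+2u$ is injective. Indeed, if $\zeta-\zeta'=-2(u-u')$, then (S.2) forces $\zeta=\zeta'$ and $u=u'$.

Fix a cone $\mathcal C$, with span $V$ of dimension $k$. Let $E=\{\varepsilon:\mu^*+u\in\mathcal C\}$. The sets $E$ and $\Phi(E)$ are $\sigma$-compact, hence measurable.

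Suppose $\varepsilon,\varepsilon'\in E$ and $\varepsilon-\varepsilon'\in V$. Then $\zeta-\zeta'\in V$. Also $w-w'\perp V$, because $H$ is affine on the relatively open set $\mathcal C-\mu^*$. By (S.2), $\zeta=\zeta'$.

So on each slice of $E$ parallel to $V$, the map $\Phi(\varepsilon)=2\varepsilon-\zeta$ is a dilation by $2$. Across slices, $\Phi$ shifts the $V^\perp$-component by the constant vector $-P_{V^\perp}\mu^*$. Let $\varphi$ be the standard Gaussian density. Fubini's theorem gives
$$\int_E2^k\varphi(\Phi(\varepsilon))\,d\varepsilon=\int_{\Phi(E)}\varphi .$$
The sets $\Phi(E)$ are disjoint, so the sum over all cones is at most $1$. Finally, $\varphi(\Phi(\varepsilon))=\varphi(\varepsilon)\exp(-\langle\varepsilon,u\rangle-|u|^2/2)$. ∎

### A.3 Proof of Proposition 2

*Step 1: reduction to a non-random grid.* On $\mathcal G$, let $u$ be accurate. Put $t=H(u)$ and $\ell=\|\varepsilon-u\|_1+nt$. Recall that
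$$F(v)=|\varepsilon-v|^2+2H(v)\|\varepsilon-v\|_1+nH(v)^2 .$$
Along the segment from $u$ to $v$, bound the two nonnegative convex functions $H$ and $\|\varepsilon-\cdot\|_1$ by their chords, and differentiate at $u$. This gives, for all $v$,
$$\langle\varepsilon-u,v-u\rangle\le t\big(\|\varepsilon-v\|_1-\|\varepsilon-u\|_1\big)+\ell\big(H(v)-H(u)\big). \tag{S.3}$$

By Step 1 of A.1, we have $(t,\ell)\in[t_0,t_0+1]\times(nt_0,nt_0+2n]$. Take the grid of mesh $1/n$ in this rectangle. It has at most $n^4$ points. Choose a grid point $(t',\ell')$ with $|t'-t|\le1/n$ and $0\le\ell'-\ell\le1/n$.

Let $u'=u_{t',\ell'}(\varepsilon)$ and $d=u'-u$. The optimality condition for $u'$ is (S.3) with $(u',t',\ell')$ in place of $(u,t,\ell)$. Evaluating each inequality at the other minimizer and adding them,
$$|d|^2\le|t-t'|\sqrt n\,|d|+(\ell'-\ell)\big(H(u)-H(u')\big).$$
By (S.3) and $\ell\ge n(t+1/2)$,
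$$H(u)-H(u')\le\frac{(t+3)\sqrt n\,|d|}{\ell}\le\frac{6|d|}{\sqrt n}.$$
Hence $|d|\le2/\sqrt n$. In particular, $|u'|\le2r$ and $\langle\xi,u\rangle\le\langle\xi,u'\rangle+4$.

*Step 2: two uniform bounds.* By Lemma 2, Markov's inequality and a union bound, with probability at least $0.99$, the solution at every grid point satisfies
$$k\log2\le\langle\varepsilon,u'\rangle+|u'|^2/2+\log(100n^4). \tag{S.4}$$

Both $z=\varepsilon$ and $z=\xi$ satisfy $\mathbb Ee^{\langle\alpha,z\rangle}\le e^{|\alpha|^2/2}$ for all $\alpha$. For $\xi$ this follows by convexity from the same bound for $\varepsilon$ and $s$. For such a vector and an orthogonal projection $\Pi$ of rank $j$, the tail inequality of [14] states that
$$\mathbb P\big(|\Pi z|^2>j+2\sqrt{jx}+2x\big)\le e^{-x}.$$

Let $\Lambda=\log(np)$, and let $\Pi_S$ project onto the span of $\mu^*$ and the columns indexed by $S$. Take $x=(|S|+1)\Lambda$ and sum over $S$. With probability at least $0.99$,
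$$|\Pi_S\varepsilon|^2,\ |\Pi_S\xi|^2\le5(|S|+1)\Lambda\quad\text{for all }S. \tag{S.5}$$

*Step 3: conclusion.* The vector $u'$ lies in the range of $\Pi_S$ for some $S$ with $|S|=k$. By (S.4) and (S.5),
$$k\lesssim r\sqrt{(k+1)\Lambda}+r^2+\Lambda ,$$
so $k+1\lesssim r^2\Lambda$. Using (S.5) again, $\langle\xi,u'\rangle\lesssim r\sqrt{(k+1)\Lambda}\lesssim r^2\Lambda$. ∎

## B A design on which adversarial training beats Lasso

*Proof of Lemma 1.* We show that each item fails with probability at most $0.02$, for large $n$ and suitable constants. We use twice that
$$R\sqrt{L/m}=r^2L/\sqrt m\le2r. \tag{S.6}$$

**(i)** The bounds on $|\varepsilon|$, $|\varepsilon_1|$ and $|\varepsilon_2|$ are standard. Given $\varepsilon$, the $q$ entries of $Z^\top\varepsilon_I$ are Gaussian with variance $R^2|\varepsilon_I|^2/m\lesssim R^2$. So their maximum modulus is $\lesssim R\sqrt L\asymp a$ with probability tending to one. The number of $i\in J$ with $|\varepsilon_i|\ge\tau/2$ is binomial with mean $\gtrsim n^{7/8}/\tau$, and Chebyshev's inequality applies.

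**(ii)** Let $d=\lceil m/L\rceil$. An $m\times d$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt d+x$ with probability at most $e^{-x^2/2}$. There are at most $q^d\le e^{2m}$ sets of $d$ columns of $G$. Taking $x=3\sqrt m$, all the corresponding submatrices have norm at most $5\sqrt m$ with probability tending to one.

Split $w$ into blocks of $d$ coordinates, in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $|w|+\|w\|_1/\sqrt d$. Hence $|Zw|\le5R|w|+10R\sqrt{L/m}$, and (S.6) concludes.

**(iii)** We use Gordon's comparison inequality in the form given in [15]. For compact sets, a continuous function $\psi$, and independent standard Gaussian $G,g,h$,
$$\mathbb P\Big(\min_w\max_z\,\big[z^\top Gw+\psi(w,z)\big]<x\Big)\le2\,\mathbb P\Big(\min_w\max_z\,\big[|w|\,g^\top z+|z|\,h^\top w+\psi(w,z)\big]\le x\Big).$$
Apply it conditionally on $\varepsilon$ to
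$$\min_{\|w\|_1\le2}\big[-\Gamma(w)+a\|w\|_1-rR|w|\big],$$
writing $\|Zw-\varepsilon_I\|_1$ as a maximum over $z\in[-1,1]^m$. Put
$$\alpha=R|w|,\qquad \chi(\alpha)=\|\varepsilon_I-\alpha g/\sqrt m\|_1-\|\varepsilon_I\|_1,\qquad Y^2=\sum_j(|h_j|-T)_+^2 .$$
We have $|z|\le\sqrt m$ and $R|h^\top w|\le a\|w\|_1+\alpha Y$. So the auxiliary min-max value is at least
$$\inf_{\alpha\ge0}\big[\chi(\alpha)-(Y+r)\alpha\big].$$
It suffices to show that this exceeds $-Cr^2$ with probability at least $0.99$.

The overshoot of a standard Gaussian above $T$ is stochastically dominated by an exponential variable of rate $T$. Thus $\mathbb EY^2\le4r^2L/T^2\lesssim r^2$, and $Y+r\le C_1r$ with probability at least $0.999$.

Let $\alpha_0=4(C_1r+100)$, which is at most $\sqrt m$ for large $n$. Then
$$\mathbb E\chi(\alpha_0)=m\kappa\Big(\sqrt{1+\alpha_0^2/m}-1\Big)\ge\frac{\alpha_0^2}4,\qquad\operatorname{Var}\chi(\alpha_0)\le\alpha_0^2 .$$
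So, with probability at least $0.999$, both $\chi(\alpha_0)\ge C_1r\alpha_0$ and $|\langle s_I,g\rangle|\le100\sqrt m$.

The function $\chi$ is convex and vanishes at $0$. Hence $\chi(\alpha)\ge C_1r\alpha$ for $\alpha\ge\alpha_0$. For $\alpha\le\alpha_0$, identity (3) gives
$$\chi(\alpha)-C_1r\alpha\ge-(100+C_1r)\alpha_0\ge-Cr^2 .$$

**(iv)** Let $G_j$ be the columns of $G$, and now put $h_j=\langle s_I,G_j\rangle/\sqrt m$. Given $s$, these are independent standard Gaussians. They are independent of the components of the $G_j$ orthogonal to $s_I$.

The set $\mathcal J=\{j:h_j>T\}$ has expected size $r^2L\ge\log n$. With probability tending to one, $|\mathcal J|\ge r^2L/2$ and $\max_jh_j\le2\sqrt L$.

Let $w^\circ$ be uniform on $\mathcal J$, and let $v=Zw^\circ$. Then $\langle s_I,v\rangle\ge RT=a$. By (S.6), the component of $v$ along $s_I$ has norm at most $4r$. The orthogonal component has conditional mean square at most $R^2/|\mathcal J|\le2r^2$. So $|v|\le Cr$ with probability at least $0.99$.

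The vector $v$ is independent of the magnitudes $|\varepsilon_i|$, whose density is at most $1$. Hence $\mathbb E[\mathrm{Rem}(3v)\mid s,G]\le9|v|^2$. Outside a further event of probability $0.01$, we get $\mathrm{Rem}(3v)\le Cr^2$. By (3), for all $x\in[0,3]$,
$$\Gamma(xw^\circ)=x\langle s_I,v\rangle-\mathrm{Rem}(xv)\ge xa-\mathrm{Rem}(3v)\ge xa-Cr^2 .\qquad∎$$
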